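# The Cost of Removing the Trifling Region from Deep ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal approximation rates for deep ReLU networks on $[0,1]^d$ are usually proved first outside a trifling region of arbitrarily small measure. Uniform bounds then follow by taking a median of several networks, and Siegel reduced their number from $3^d$ to $O(d)$. We study how far this can be improved. We show that $2d+1$ copies suffice for a trifling region of any shape, and that every method which keeps the error from doubling must multiply the number of neurons by $cd$. Our main result is that no loss of accuracy brings the factor below $c\sqrt d$. There is a continuous piecewise linear function which is an $L_p$-limit of networks with $N$ neurons for every $p<\infty$, but which no network with $c\sqrt d\,N$ neurons approximates uniformly better than the zero function does. The lower bounds hold for all architectures and all real weights. They also give a polynomial separation between conforming and non-conforming anisotropic meshes.

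## 1 Introduction

The approximation power of deep ReLU networks on classical smoothness spaces is now well understood. Let $\Omega=[0,1]^d$. Building on [20, 9, 14], Siegel [15] proved that networks of width $O(d)$ and depth $L$ approximate the unit balls of $W^s(L_q(\Omega))$ and $B^s_r(L_q(\Omega))$ in $L_p$ at the optimal rate $L^{-2s/d}$ whenever $1/q-1/p<s/d$. Yang [18] and Nagler [10] have since treated growing widths.

The rate is the same for $p=\infty$ as for finite $p$, but the proof is not. These networks begin by locating their input in a grid. A continuous function cannot do this everywhere, so they fail on a set of arbitrarily small measure, called the *trifling region*. For $p=\infty$ it must be removed, which is done by taking medians of networks that fail in different places. Lu, Shen, Yang and Zhang [9] used $3^d$ networks. Siegel [15] lowered this to $O(d)$ using coprime grids and a sorting network, and Nagler [10] uses $2d+1$. We ask whether any method can lower the cost to a constant factor.

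To state the problem, let $\sigma(t)=\max\{0,t\}$. A network with $N$ neurons computes
$$h_j=\sigma(\ell_j),\qquad j=1,\dots,N,$$
where $\ell_j$ is an affine function of $(x,h_1,\dots,h_{j-1})$. Its output is an affine function of $(x,h_1,\dots,h_N)$. We write $\Sigma_N$ for the set of such outputs. This is the general feedforward model of [1, 20], in which carrying a value forward is free. It contains the class $\Upsilon^{W,L}$ of layered networks of width $W$ and depth $L$ when $WL\le N$.

For $f\in C(\Omega)$ we compare the errors without and with a trifling region,
$$E_N(f)=\inf_{g\in\Sigma_N}\|f-g\|_{L_\infty(\Omega)},\qquad
E_N^*(f)=\lim_{\eta\to0}\ \inf_{g\in\Sigma_N}\ \inf_{|A|\le\eta}\|f-g\|_{L_\infty(\Omega\setminus A)}.$$
Truncating the output takes two neurons. Hence the $L_p$-distance from $f$ to $\Sigma_{N+2}$ is at most $E_N^*(f)$ for every $p<\infty$.

Throughout, $C$ and $c$ are positive absolute constants whose values may vary, and logarithms are to base $2$. Our first theorem frees the median construction from any assumption on the shape of the trifling region.

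**Theorem 1.** *For every $f\in C(\Omega)$ we have $E_{N'}(f)\le E_N^*(f)$ whenever $N'\ge(2d+1)N+Cd\log^2(2d)$.*

The second shows that the linear factor is optimal unless the error is allowed to double.

**Theorem 2.** *Let $d\ge2$ and $N\ge Cd$. There is a continuous piecewise linear $f:\Omega\to[-1,1]$ such that*
$$E_N^*(f)\le\tfrac12\qquad\text{and}\qquad E_{N'}(f)=1\quad\text{for all }N'\le cdN.$$

One would gladly give up a constant factor in the error to save a factor $d$ in size. Our main theorem shows that a power of $d$ must be paid however much accuracy is given up.

**Theorem 3.** *Let $d\ge2$ and $N\ge Cd\log d$. There is a continuous piecewise linear $f:\Omega\to[-1,1]$ such that*
$$E_N^*(f)=0\qquad\text{and}\qquad E_{N'}(f)=1\quad\text{for all }N'\le c\sqrt d\,N.$$

The small networks in Theorems 2 and 3 have $O(N)$ non-zero weights, so the separations also hold for the number of parameters. Both errors are $1$-Lipschitz functions of $f$ in the uniform norm. At the price of an arbitrarily small change in the errors, $f$ can therefore be replaced by a polynomial, which lies in every Sobolev and Besov space.

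The function in Theorem 3 is computed exactly by $O(N)$ units if threshold units are allowed alongside ReLU units. With $d$ of order $N/\log N$, ReLU units alone need size $cN^{3/2}/\sqrt{\log N}$ even to approximate it. Thus discontinuous units can save a polynomial factor on a continuous target.

We record three consequences. The first gives a single function which works at all network sizes.

**Corollary 1.** *Let $d\ge2$ and let $\epsilon_N$ decrease to $0$. There is an $f\in C(\Omega)$ such that $E_N^*(f)\le\epsilon_N\le E_{N'}(f)$ for all $N\ge Cd\log d$ and $N'\le c\sqrt d\,N$.*

The second shows that an unbounded gap remains in the fixed-width layered class of [15], where copying neurons are counted.

**Corollary 2.** *Let $d\ge2$ and $L\ge Cd^2$. There is a continuous $f:\Omega\to[-1,1]$ which lies in the $L_p$-closure of $\Upsilon^{Cd,L}$ for every $p<\infty$, and which satisfies $\|f-g\|_{L_\infty}\ge1$ for all $g\in\Upsilon^{W',L'}$ with $W'L'\le c\,dL\log d$.*

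The third concerns finite elements. For shape-regular meshes produced by bisection, hanging nodes can be removed at the cost of a constant factor [3, 16]. Without shape regularity the cost is a power, even if one remeshes from scratch.

**Corollary 3.** *The function in Theorem 3 is affine on each cell of a partition of $\Omega$ into at most $K=2^N$ convex polyhedra. Every conforming triangulation carrying a continuous piecewise linear $g$ with $\|f-g\|_{L_\infty}<1$ has at least $K^{c\sqrt d}$ simplices.*

These results concern individual functions, and do not affect the exponent $2s/d$ for Sobolev balls in a fixed dimension. We do not know whether $\sqrt d$ can be replaced by $d$ in Theorem 3.

The main difficulty is that the usual lower bounds do not see the trifling region. VC-dimension bounds [4, 1] apply equally to networks with threshold units. Counting the linear pieces of the target, as in [17], cannot succeed because it has only $2^N$ of them. We instead count the faces of all dimensions of the approximating network, a quantity used for decision trees by Yao and Rivest [19]. A fixed point argument forces many cells, thin in independent directions, to meet in a common face. Such a face is small, so there must be many of them.

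The closest earlier separation known to us is for hazard-free Boolean circuits [7]. It rests on monotone circuit lower bounds and is exponential, which Theorem 1 rules out here. Hertrich and Sering [6] have emphasized the lack of branching as a limitation of ReLU networks.

Several of our ingredients are borrowed. Composing an outer function with copies of an expensive inner function is the lifting method of [12]. Our outer function is inspired by the pointer functions of Göös, Pitassi and Watson [5]. The topological step uses a theorem of Peleg [11], in the spirit of Lovász's matroid version of Sperner's lemma [8] and the impossibility of wait-free set agreement [13].

Section 2 collects basic constructions, and Section 3 proves Theorem 1. Section 4 contains the geometric tool behind the lower bounds. We construct the target functions in Section 5 and prove the remaining results in Section 6.

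## 2 Basic Neural Network Constructions

It is convenient to describe networks with a trifling region by programs. A *program of length $n$* is a list of $n$ instructions. Each creates a new real variable $w$ from input coordinates or earlier variables $t,u,v$, in one of two ways:
$$w=\alpha u+\alpha'v+\alpha''\qquad\text{or}\qquad w=\begin{cases}u&t\ge0\\ v&t<0.\end{cases}$$
Here $\alpha,\alpha',\alpha''$ are real constants. The last variable is the output.

Maxima, minima and Boolean operations take $O(1)$ instructions, as does the truncation
$$\kappa(t)=\min\{1,\max\{0,t\}\}.$$
Choosing one of $b$ variables, by a stored index or by the largest of $b$ keys, takes $O(b)$ instructions. Rounding to the nearest element of $\{0,\dots,2^n-1\}$ and finding its binary digits takes $O(n+1)$ instructions, by bisection.

**Lemma 1 (Simulating Programs).** *Suppose that $h:\Omega\to\mathbb R$ is computed by a program of length $n$, and let $\eta>0$. Then $h$ agrees, outside a set of measure at most $\eta$, with a network having $O(n)$ neurons and non-zero weights. If at most $W$ variables, inputs included, must be remembered at any time, the network can be taken in $\Upsilon^{CW,Cn}$.*

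*Proof.* Store each variable $w$ as the pair $\sigma(w),\sigma(-w)$. All variables are bounded on $\Omega$, say by $R/2$. Replace a conditional instruction by
$$\chi=\sigma(t/\theta+1)-\sigma(t/\theta),\qquad
w=v+\sigma\big(u-v-R(1-\chi)\big)-\sigma\big(v-u-R(1-\chi)\big).$$
This is exact unless $-\theta<t<0$. The network therefore equals $h$ except where some test value of the original program lies in $(-\theta,0)$. These sets decrease to the empty set as $\theta\to0$, so their measure tends to zero. ∎

The next lemma is the sawtooth construction of [17], with the period treated as a variable.

**Lemma 2 (Folding).** *Let $\lambda>0$ and $0\le t\le2^n\lambda$. The steps*
$$t\leftarrow t-2\sigma(t-2^j\lambda),\qquad j=n-1,\dots,0,-1,$$
*compute $\operatorname{dist}(t,\lambda\mathbb Z)$ from $(t,\lambda)$. Any $r$ consecutive steps can be performed by one layer of width $O(2^r)$.*

*Proof.* Step $j$ reflects $[2^j\lambda,2^{j+1}\lambda]$ onto $[0,2^j\lambda]$ and preserves the distance to $\lambda\mathbb Z$. The final value lies in $[0,\lambda/2]$. On $[0,2^{j+r}\lambda]$, the steps $j+r-1,\dots,j$ compose to
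$$t+2\sum_{0<i<2^r}(-1)^i\sigma(t-i2^j\lambda).\qquad∎$$

The lower bounds use only one property of ReLU networks. A *conforming cover* for a function $g$ is a finite family of closed convex sets which covers the domain, is closed under non-empty intersections, and on each member of which $g$ is affine.

**Lemma 3 (Counting Faces).** *Every $g\in\Sigma_N$ has a conforming cover with at most $3^N$ members.*

*Proof.* For each $j$ impose one of the conditions $\ell_j\ge0$, $\ell_j\le0$ or $\ell_j=0$. The resulting sets cover the domain and are closed under intersection. By induction on $j$, the first $j$ conditions define a closed convex set on which $h_1,\dots,h_j$ are affine functions of the input. ∎

## 3 Removing an Arbitrary Trifling Region

The idea is that the set on which a network fails is a union of boundedly many convex sets. If its measure is small, each of them lies in a thin slab. Randomly shifted thin slabs do not meet $d+1$ at a time.

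*Proof of Theorem 1.* Fix $\epsilon>E_N^*(f)$ and $\theta>0$. Choose an integer $n$ such that $|f(x)-f(x')|\le\theta$ when $\|x-x'\|_\infty\le1/n$. For small $\eta>0$, choose $g\in\Sigma_N$ with $|f-g|\le\epsilon$ outside a set of measure at most $\eta$.

Divide $\Omega$ into closed cubes $Q$ of side $1/n$ with centers $x_Q$. For each member $F$ of the cover in Lemma 3, consider the sets
$$\{x\in Q\cap F:\ \pm(g(x)-f(x_Q))>\epsilon+\theta\}.$$
There are at most $R=2n^d3^N$ of these, and $|f-g|\le\epsilon+2\theta$ outside their union. Each is convex and has measure at most $\eta$. By John's ellipsoid theorem, each lies in a slab $\{|\omega\cdot x-\tau|\le w\}$ with $|\omega|=1$ and $w=C(d)\eta^{1/d}$.

Draw $v_1,\dots,v_{2d+1}$ independently and uniformly from $[0,1/n]^d$, and put
$$x^{(i)}=(1-1/n)x+v_i.$$
For $x\in\Omega$ we have $x^{(i)}\in\Omega$ and $\|x^{(i)}-x\|_\infty\le1/n$.

Fix $d+1$ indices $i$, and a slab $(\omega_i,\tau_i)$ for each. There is a relation $\sum_i\lambda_i\omega_i=0$ with $\max_i|\lambda_i|=1$. If for some $x$ all of these $x^{(i)}$ lie in their slabs, then
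$$\Big|\sum_i\lambda_i(\omega_i\cdot v_i-\tau_i)\Big|\le(d+1)w.$$
Some coordinate of some $v_i$ has a coefficient of size at least $d^{-1/2}$ in this sum. The inequality therefore has probability at most $2(d+1)\sqrt d\,nw$.

There are at most $2^{2d+1}R^{d+1}$ choices of indices and slabs, and this number does not depend on $\eta$. For small $\eta$ we can thus fix shifts such that, for every $x\in\Omega$, at most $d$ of the points $x^{(i)}$ lie in a slab.

At least $d+1$ of the $2d+1$ numbers $g(x^{(i)})$ are now within $\epsilon+3\theta$ of $f(x)$, and hence so is their median. Batcher's sorting network [2] finds the median with $O(d\log^2(2d))$ comparisons, each of which takes one neuron. Finally, let $\theta\to0$ and $\epsilon\to E_N^*(f)$. ∎

## 4 Convex Hulls in an Irrational Grid

We need a grid with the property that a convex set containing many grid points extends along some coordinate axis. The integer grid fails, since a hyperplane on which the sum of the coordinates is constant can contain many of its points. We give each axis a second, irrational spacing.

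Fix integers $k,T\ge1$ with
$$2^{T/2}\ge15k,\tag{4.1}$$
and let $M=2^T$. Let $e$ range over a set of $k$ indices. Choose numbers $\beta_e\in(\frac1{4M},\frac1{2M})$ which are algebraically independent over $\mathbb Q$, and define
$$B:\mathbb R^{2k}\to\mathbb R^k,\qquad B(u,v)_e=u_e+\beta_ev_e.$$
Put
$$G=\{1,\dots,M-1\}^{2k},\qquad G_0=G\cap(2k+1)\mathbb Z^{2k}.$$
Then $|G_0|=m^{2k}$, where by (4.1)
$$m=\Big\lfloor\frac{M-1}{2k+1}\Big\rfloor\ge\frac M{3k}-1\ge3\cdot2^{T/2}.\tag{4.2}$$

Small displacements from the grid $B(G)$ are measured by
$$\phi_e(t)=\operatorname{dist}\big(\operatorname{dist}(t,\mathbb Z),\beta_e\mathbb Z\big),\qquad t\in[0,M].$$
If $1\le v_e\le M-1$ and $|\xi_e|\le\frac1{8M}$, then $0\le\beta_ev_e+\xi_e\le\frac12$ and $|\xi_e|\le\beta_e/2$. Hence
$$\phi_e\big((B\gamma)_e+\xi_e\big)=|\xi_e|\qquad\text{for }\gamma\in G,\ \ |\xi_e|\le\tfrac1{8M}.\tag{4.3}$$
By Lemma 2, a single program of length $O(T)$ computes $\phi_e(t)$ from the pair $(t,\beta_e)$.

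For non-empty $X\subset G_0$, let $H(X)$ be the real span of $X-X$. Call an index $e$ *free* for $X$ if the $e$-th coordinate vector lies in $B(H(X))$, and *pinned* otherwise.

**Proposition 1.** *There is a $\delta\in(0,\frac1{8M}]$ such that the following hold for every non-empty $X\subset G_0$.*

1. *An index pinned for $X$ is pinned for every non-empty subset of $X$.*
2. *If all $k$ indices are pinned for $X$, then $|X|\le m^k$.*
3. *There is a $\gamma\in G$ such that $B\gamma+\xi\in\operatorname{conv}B(X)$ whenever $\xi$ is supported on the free indices and $\|\xi\|_\infty\le\delta$.*

*Proof.* Part 1 holds because $H(X)$ increases with $X$.

For part 2, write $H=H(X)$. The space $B(H)^\perp$ lies in none of the coordinate hyperplanes, so it contains a vector $\alpha$ with every $\alpha_e\ne0$. Then
$$B^{\mathsf T}\alpha=(\alpha_e,\beta_e\alpha_e)_e\in H^\perp.$$
Since $H$ is spanned by integer vectors, $H^\perp$ has a rational basis. Let $t_1,\dots,t_r$ be the coefficients of $B^{\mathsf T}\alpha$ in this basis, where $r=2k-\dim H$. Every ratio $\beta_e=\beta_e\alpha_e/\alpha_e$ lies in the field $\mathbb Q(t_1,\dots,t_r)$. Algebraic independence gives $r\ge k$, so $\dim H\le k$. Some $k$ coordinates therefore determine a point of $X$, and each of them takes at most $m$ values.

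For part 3, choose an affine basis $\gamma_0,\dots,\gamma_n\in X$ of the affine hull of $X$, so that $n\le2k$. The point
$$\gamma=\gamma_0+\frac1{2k+1}\sum_{l=1}^n(\gamma_l-\gamma_0)$$
has integer coordinates, and its barycentric coordinates are positive. It lies in $G$ and in the relative interior of $\operatorname{conv}X$. Thus $B\gamma$ lies in the relative interior of $\operatorname{conv}B(X)$, whose direction space $B(H)$ contains every vector supported on the free indices. This proves part 3 with $\delta$ depending on $X$. Take the minimum over the finitely many sets $X$. ∎

## 5 Construction of the Target Functions

Let $k=ab$, and view the indices $e=(i,j)$ as the entries of an array with $a$ rows and $b$ columns. We work with inputs
$$(x,y)\in D=[0,M]^k\times[0,b]^k.$$
This box is an affine image of $[0,1]^{2k}$. Entry $e$ has *weight* $y_e$ and *value*
$$z_e=z_e(x)=b^a\delta^{-1}\phi_e(x_e).$$
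To *read* an entry is to select $(x_e,\beta_e,y_e)$ and compute $z_e$. Reading one of $b$ given entries takes $O(b+T)$ instructions.

A *selector* is a vector $\pi\in\{1,\dots,b\}^a$, which points to one entry in each row. Its code is
$$\nu(\pi)=1+\sum_{l=1}^a(\pi_l-1)b^{l-1}\in\{1,\dots,b^a\}.$$
Let
$$Y=\Big\{y\ge0:\ \sum_jy_{ij}=b\text{ for every row }i\Big\}.$$
The lower bound uses two kinds of points $(x,y)\in D$ with $y\in Y$. Such a point is *blank* if $z(x)=0$. It is *marked* if there are a selector $\pi$, a row $i$ and a set of columns $S$ with
$$y_{l,\pi_l}\ge1\ \text{ for all }l,\qquad y_{ij}=0\ \text{ for }j\notin S,\qquad z(x)=\nu(\pi)\mathbf 1_{\{i\}\times S}.\tag{5.1}$$

Both target functions will be continuous and piecewise linear, take values in $[-1,1]$, and satisfy
$$f=-1\ \text{ at blank points},\qquad f=1\ \text{ at marked points}.\tag{5.2}$$
For Theorem 2 a single row is enough.

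**Proposition 2.** *Let $a=1$. There is such a function $f$ which is everywhere within $1/2$ of the output of a program of length $O(b+T)$.*

*Proof.* Dropping the row index, put $f=f_+-f_-$, where
$$f_+=\min_j\max\Big\{\kappa\big(\max_ly_l-y_j\big),\ \kappa(2z_j-1)\Big\},\qquad f_-=\min_j\kappa(1-2z_j).$$
The pair $(f_+,f_-)$ equals $(0,1)$ at blank points and $(1,0)$ at marked points.

Let $j$ be an entry of largest weight. Then $f_+\le\kappa(2z_j-1)$ and $f_-\le\kappa(1-2z_j)$. So $f\in[0,1]$ if $z_j\ge1/2$, and $f\in[-1,0]$ otherwise. The program reads this entry and outputs $1/2$ or $-1/2$ accordingly. ∎

For Theorem 3 the program must compute $f$ exactly, which requires reading a whole row. We use $b$ rows and arrange that only one of them ever has to be read in full. The values in a row encode pointers, which allow the program to discard the other rows.

**Proposition 3.** *Let $a=b$ be a power of $4$. There is such a function $f$ which is computed exactly by a program of length $O(bT+b^2\log(2b))$.*

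*Proof.* For a row $i$ and a selector $\pi$, let $\psi_{i,\pi}$ be the minimum of the numbers
$$\begin{aligned}
&\kappa(2y_{l,\pi_l}-1),&&1\le l\le b,\\
&\kappa(1-2z_{l,\pi_l}),&&l\ne i,\\
&\max\big\{\kappa(1-2y_{ij}),\ \kappa(1-2|z_{ij}-\nu(\pi)|)\big\},&&1\le j\le b.
\end{aligned}$$
Define
$$f=2\max_{i,\pi}\psi_{i,\pi}-1.$$
This function is continuous and piecewise linear, with values in $[-1,1]$.

Call an entry *heavy* if its weight exceeds $1/2$. If $\psi_{i,\pi}>0$, then:

- **(a)** every entry $(l,\pi_l)$ is heavy;
- **(b)** $z_{l,\pi_l}<1/2$ for $l\ne i$;
- **(c)** every heavy entry of row $i$ has value within distance less than $1/2$ of $\nu(\pi)$, and in particular greater than $1/2$.

By (a) and (c), every $\psi_{i,\pi}$ vanishes at a blank point. Under (5.1) we have $\psi_{i,\pi}=1$. This proves (5.2).

Now let $(x,y)\in D$ be arbitrary, and call row $i$ *live* if $\psi_{i,\pi}>0$ for some $\pi$. The program has three stages.

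*Stage 1: decode.* In each row $i$, read an entry of largest weight. Round its value to the nearest code, and let $\pi^i$ be the corresponding selector. By (a) and (c), $\psi_{i,\pi}>0$ implies $\pi=\pi^i$. A code has $b\log b$ bits, so this takes $O(T+b\log(2b))$ instructions per row.

*Stage 2: discard.* To compare distinct rows $i$ and $l$, read the entry $(l,\pi^i_l)$. If it is heavy and has value less than $1/2$, then row $l$ is not live, by (c). Otherwise row $i$ is not live, by (a) and (b). Each comparison thus discards one row which is not live.

Start with row $1$, and compare the current survivor with rows $2,\dots,b$ in turn, keeping its index and selector. Each comparison takes $O(b+T)$ instructions.

*Stage 3: evaluate.* Let $i$ be the last survivor. No other row is live, so $f=2\psi_{i,\pi^i}-1$. To evaluate this, read the entry in row $i$ of each column, and the entry $(l,\pi^i_l)$ of each row $l$. This takes $O(b(b+T))$ instructions. ∎

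## 6 Lower Bounds

The programs above choose one entry in each row, and this choice jumps as $y$ varies. We show that a ReLU network must, at some $y$, pay for all $ab$ entries at once. The precise statement is the following.

**Theorem 4.** *Assume (4.1). Let $g:D\to\mathbb R$ be negative at all blank points and positive at all marked points. Then every conforming cover for $g$ has at least $2^{kT/2}$ members. In particular, if $g\in\Sigma_{N'}$, then $N'\ge kT/4$.*

The topological input is Peleg's extension [11] of the Knaster–Kuratowski–Mazurkiewicz lemma to products of simplices. We include its short proof.

**Lemma 4 (Peleg).** *Let $A_{ij}\subset Y$ be closed sets. Suppose that for every $y\in Y$ and every row $i$ there is a $j$ with $y_{ij}>0$ and $y\in A_{ij}$. Then the sets $A_{ij}$ have a common point.*

*Proof.* Concentrating row $i$ in column $j$ shows that $A_{ij}$ is non-empty. Put $\rho_{ij}=\operatorname{dist}(y,A_{ij})$ and $\rho_i=\sum_j\rho_{ij}$. By Brouwer's theorem, the map
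$$y_{ij}\mapsto\frac{b\,(y_{ij}+\rho_{ij})}{b+\rho_i}$$
of $Y$ into itself has a fixed point. At this point $y_{ij}\rho_i=b\rho_{ij}$. For each $i$, choose $j$ with $y_{ij}>0$ and $\rho_{ij}=0$. It follows that $\rho_i=0$. ∎

*Proof of Theorem 4.* Let $\mathcal F$ be a conforming cover for $g$. Let $\mathcal F'$ consist of the sets
$$\{(x,y)\in F\cap D:\ g(x,y)\le0,\ \ y\in Y,\ \ y_e\in J_e\text{ for all }e\},$$
where $F\in\mathcal F$ and each $J_e$ is one of $\{0\}$, $[1,b]$ and $[0,b]$. These sets are closed and convex. The family $\mathcal F'$ is closed under non-empty intersections, and $|\mathcal F'|\le3^k|\mathcal F|$.

For $F\in\mathcal F'$ put
$$X(F)=\{\gamma\in G_0:\ (B\gamma,y)\in F\text{ for some }y\}.$$
We claim that every $\gamma\in G_0$ belongs to some $X(F)$ for which all $k$ indices are pinned.

Fix $\gamma$. By (4.3), the point $(B\gamma,y)$ is blank for every $y\in Y$. It therefore lies in a member of $\mathcal F'$, and hence in a smallest member $F_y$. Note that $\gamma\in X(F_y)$. Define
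$$A_e=\{y\in Y:\ e\text{ is pinned for }X(F_y)\}.$$
We check the hypotheses of Lemma 4.

First, $(B\gamma,y)\in F$ implies $X(F_y)\subset X(F)$. By part 1 of Proposition 1, $A_e$ is thus the union of the slices $\{y:(B\gamma,y)\in F\}$ over those $F\in\mathcal F'$ for which $\gamma\in X(F)$ and $e$ is pinned for $X(F)$. This is a finite union of closed sets, so $A_e$ is closed.

Next, fix $y\in Y$ and a row $i$, and put $S=\{j:y_{ij}>0\}$. Suppose that $y\notin A_{ij}$ for all $j\in S$, so that all indices in $\{i\}\times S$ are free for $X(F_y)$. Each row of $y$ sums to $b$, so there is a selector $\pi$ with $y_{l,\pi_l}\ge1$ for all $l$. By the minimality of $F_y$, every $(x',y')\in F_y$ satisfies
$$y'_{l,\pi_l}\ge1\ \text{ for all }l,\qquad y'_{ij}=0\ \text{ for }j\notin S.\tag{6.1}$$

Part 3 of Proposition 1 provides a $\gamma'\in G$ such that
$$x'=B\gamma'+\delta b^{-a}\nu(\pi)\mathbf 1_{\{i\}\times S}\in\operatorname{conv}B(X(F_y)).$$
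The projection of $F_y$ onto the $x$-variables is convex and contains $B(X(F_y))$. Hence $(x',y')\in F_y$ for some $y'$. By (4.3) we have $z(x')=\nu(\pi)\mathbf 1_{\{i\}\times S}$, so (6.1) shows that $(x',y')$ is marked. Thus $g(x',y')>0$. This is impossible, because $g\le0$ on $F_y$.

Lemma 4 now gives a $y$ which lies in every $A_e$, and the claim follows with $F=F_y$.

By part 2 of Proposition 1, the $m^{2k}$ points of $G_0$ are covered by sets $X(F)$ with at most $m^k$ elements each. Using (4.2), we get
$$|\mathcal F|\ge3^{-k}|\mathcal F'|\ge(m/3)^k\ge2^{kT/2}.$$
If $g\in\Sigma_{N'}$, Lemma 3 gives $3^{N'}\ge2^{kT/2}$, and so $N'\ge kT/4$. ∎

In the remaining proofs we have $2k\le d$. We rescale $D$ to the unit cube and let $f$ ignore the other $d-2k$ variables. If $g$ is continuous and $\|f-g\|_{L_\infty}<1$, then by (5.2) Theorem 4 applies to $g$ with those variables frozen. On the other hand, $g=0$ always has error $1$.

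*Proof of Theorem 2.* Take $a=1$, $b=\lfloor d/2\rfloor$ and $T=\lfloor c_0N\rfloor$, where $c_0$ is a small absolute constant. For $N\ge Cd$, condition (4.1) holds, and Proposition 2 and Lemma 1 give $E_N^*(f)\le1/2$. By Theorem 4, uniform error less than $1$ requires at least $bT/4>cdN$ neurons. ∎

*Proof of Theorem 3.* Let $a=b$ be the largest power of $4$ with $2b^2\le d$, so that $b^2>d/32$. Take $T=\lfloor c_0N/b\rfloor$ with $c_0$ small. For $N\ge Cd\log d$, condition (4.1) holds. Moreover, the program of Proposition 3 has length at most $N$, and its simulation in Lemma 1 has at most $N$ neurons. Thus $E_N^*(f)=0$. By Theorem 4, uniform error less than $1$ requires at least $b^2T/4>c\sqrt d\,N$ neurons. ∎

*Proof of Corollary 1.* Let $n_j=2^j\lceil Cd\log d\rceil$ for $j\ge0$. Choose closed cubes $Q_j\subset\Omega$, of side $2r_j$, whose concentric doubles are disjoint. Let $f_j$ be the function of Theorem 3 for $N=n_j$, rescaled to $Q_j$. With $P_j$ the nearest point projection onto $Q_j$, put
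$$\chi_j(x)=\kappa\big(1-\|x-P_jx\|_\infty/r_j\big),\qquad
u_j=\max\{-\chi_j,\min\{\chi_j,f_j\circ P_j\}\}.$$
The functions $u_j$ are continuous, bounded by $1$ and disjointly supported, and $u_j=f_j$ on $Q_j$. Each is computed by a program of length $O(n_j)$. So there is an absolute integer $C_1$ such that $E^*_{C_1n_j}$ vanishes on the span of $u_0,\dots,u_{j-1}$.

Let $f=\sum_j\epsilon_{C_1n_{j+1}}u_j$, which converges uniformly. If $j\ge1$ and $C_1n_j\le N<C_1n_{j+1}$, then
$$E_N^*(f)\le\epsilon_{C_1n_{j+1}}\le\epsilon_N.$$
Restricting to $Q_{j-1}$ gives $E_{N'}(f)\ge\epsilon_{C_1n_j}\ge\epsilon_N$ for $N'\le c\sqrt d\,n_{j-1}$. Finally, $n_{j-1}\ge N/(4C_1)$. ∎

*Proof of Corollary 2.* Choose $a=b$ as in the proof of Theorem 3. We reorganize Stage 2 of Proposition 3 into two rounds.

Split the rows into $\sqrt b$ equal groups, and compare all pairs within each group. At most one row in a group is never discarded. Keep that row, or any row of the group if there is none. Then repeat this with the $\sqrt b$ rows kept, as a single group. A live row is never discarded, so the program still computes $f$.

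There are now four rounds of reads in total, each containing $O(b^{3/2})$ reads. Put $r=1+\log\sqrt b$, so that $r\ge c\log d$. By Lemma 2, the folds in one round can be performed in parallel with width $O(b^{3/2}2^r)=O(d)$ and depth $O(T/r+1)$.

The rest of the program has $O(d^2)$ instructions and remembers $O(d)$ variables at a time. Simulate it as in Lemma 1, and truncate the output. For $L\ge Cd^2$ and $T=\lfloor c_0Lr\rfloor$, this shows that $f$ lies in the $L_p$-closure of $\Upsilon^{Cd,L}$. Condition (4.1) holds, so uniform error less than $1$ requires $W'L'\ge b^2T/4>c\,dL\log d$. ∎

*Proof of Corollary 3.* The program for $f$ makes at most $N$ tests. Fixing their outcomes defines a convex polyhedron, not necessarily closed, on which $f$ is affine. This gives the partition.

If $g$ is continuous and piecewise linear on a conforming triangulation with $n$ simplices, their faces form a conforming cover with at most $2^{d+1}n$ members. When $\|f-g\|_{L_\infty}<1$, Theorem 4 therefore gives
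$$n\ge2^{b^2T/2-d-1}\ge2^{c\sqrt d\,N}.\qquad∎$$
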